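\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}\def\G{\mathbb G}
\def\TV{d_{\rm TV}}\def\KL{{\rm KL}}\def\Err{{\rm Error}}
\def\CP{\mathcal C_\Phi}\def\cR{\mathcal R}\def\cN{\mathcal N}\def\cE{\mathcal E}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Price of Unsupervised Pretraining without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-based pretraining is known to save labels when the unlabeled distribution determines the latent variable stably, up to a symmetry. This ``informative'' condition already fails for overlapping Gaussian mixtures. We remove it for all latent variable models observed through Gaussian noise or Poisson sampling, with arbitrary priors and decoders. Suppose that an oracle who is told the true model can learn every binary task on the latent variable to excess risk $R$ from $n$ labels. Then maximum likelihood followed by a linear probe learns every such task to excess risk $O(R^{1/3}+n^{-1/2})+\eta$ from the same $n$ labels. For fixed $\eta$ it uses
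\[
\CP\cdot\exp\big(O(\min\{D^{1/3},1/\tau\})\big)
\]
unlabeled samples. Here $\CP$ is the entropy of the model class, $D$ is the intrinsic dimension of the signal or the mean length of a document, and $\tau\ge0$ is the relative amount of side information available in pretraining. For Poisson models we show that this exponent is optimal up to a constant factor, over all algorithms, even when the oracle needs only a constant number of labels. The results cover deep generative models, mixtures without separation, topic models without anchor words, and arbitrary data with randomly missing entries.
\end{abstract}

\section{Introduction}

In unsupervised pretraining, a model is fitted to a large unlabeled sample, and a small labeled sample is then used to train a simple predictor on its features. The procedure is standard in vision and language, although nothing in its first stage refers to the task that the features will be asked to solve.

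\citet{ge} gave a general account of why it works. In their framework the input $x$ and the label $y$ are linked by a latent variable $z$. The law of $(x,z)$ belongs to a class $\Phi$ and is fitted by Maximum Likelihood Estimation (MLE) on $m$ unlabeled samples. The law of $y$ given $z$ belongs to a class $\Psi$ and is fitted by Empirical Risk Minimization (ERM) on $n$ labeled samples. They prove an excess risk of $\tilde O(\kappa\sqrt{\CP/m}+\sqrt{\mathcal C_\Psi/n})$ under an \emph{informative} condition: after a relabeling of $z$, the total variation error in the law of $(x,z)$ is at most $\kappa$ times the error in the law of the unlabeled data.

This condition says that a good density estimate has the right latent variable, which is a large part of what one would like to explain. It is also restrictive. The mixture $\frac12\cN(\theta,1)+\frac12\cN(-\theta,1)$ differs from the one with $\theta=0$ by order $\theta^2$ in $x$ and by order $|\theta|$ in $(x,z)$, so no finite $\kappa$ works. With many overlapping components, recovering the latent structure takes superpolynomially many samples \citep{rv}, and with a nonparametric prior the rates are logarithmic \citep{fan}. This leads to the following question:

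\medskip\noindent
\textbf{With no identifiability assumption, can unlabeled data stand in for knowledge of the latent variable model, and how much of it is needed?}
\medskip

This paper answers the question for Gaussian noise and for Poisson sampling. The prior of $z$ and its decoder are arbitrary, and $\Psi$ consists of all binary tasks on $z$. Two parameters matter. The first, $D$, is the intrinsic dimension of the noiseless signal, or the mean number of tokens in a sample. The second, $\tau$, measures side information: an unlabeled sample has $1+\tau$ times the precision, or the length, of a downstream input. The purely unsupervised case is $\tau=0$.

We first prove that pretraining helps whenever knowing the model would help. Let $\cR_n(\phi^*)$ be the minimax excess risk, over all tasks, of a learner that knows the true model $\phi^*$ and receives $n$ labels. MLE followed by a linear probe has excess risk $O(\cR_n(\phi^*)^{1/3}+n^{-1/2})+\eta$ as soon as
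\begin{equation}\label{eq:intro}
\log\frac m{\CP}\ \gtrsim\ \log\frac1\eta+\min\Big\{D^{1/3}\log^{2/3}\frac1\eta,\ \frac1\tau\log\frac1\eta\Big\}.
\end{equation}
The right side involves no separation, condition number or number of latent states. For any fixed $\tau>0$ it does not grow with the dimension either. The reason is that the fitted model, whose latent variable may be wrong, still predicts correctly how two independent observations of the same $z$ correlate. A linear probe needs nothing more.

We then prove that this price is necessary. For every $D$ and $\tau$ with $\min\{D^{1/3},1/\tau\}$ large, there are Poisson classes on which the oracle learns every task from a constant number of labels. Yet every algorithm does little better than guessing, on a task with almost no noise, unless it has $\Omega(\CP)$ labels or $\CP\exp(\Omega(\min\{D^{1/3},1/\tau\}))$ unlabeled samples. At fixed accuracy and with no side information, the price is therefore $\exp(\Theta(D^{1/3}))$ unlabeled samples per unit of model complexity. For Gaussian noise we prove weaker converses, and the optimality of $D^{1/3}$ remains open. All results concern sample size, and we make no claim about running time.

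\subsection{Related work}

\paragraph{Pretraining with identifiable latent variables.}
The value of unlabeled data for identifiable mixtures goes back to \citet{cc}; see \citet{dan} for a nonparametric treatment. The closest work is \citet{ge}, whose framework, notion of side information and MLE guarantee we use. They verify their condition for linear factor models and for mixtures with separation $100\sqrt{d\log K}$, and a weaker variant for a contrastive model. \citet{tt} obtain exact asymptotics when the pretrained parameter is identifiable up to a compact group and the Hessian is nondegenerate. Where these assumptions hold with good constants, both papers give faster rates than ours. \citet{khem} study exact identifiability of deep latent variable models. \citet{nielsen} show that nearby distributions need not have similar representations.

\paragraph{Pretraining from two views.}
When pairs of conditionally independent views are available, useful features can be learned without identifying a latent variable \citep{lee,haochen}. The operator associated with such pairs is known to give good bases for linear probing \citep{johnson,zhai}, and our width $w_k$ is a variant of its eigenvalues. For topic models, \citet{tosh} create two views by halving a document, so that their guarantee concerns inputs of half the pretraining length. In our notation, observing two views is the case $\tau=1$. We treat $\tau<1$, including $\tau=0$, where the law of two views is never observed.

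\paragraph{Extrapolation and moment matching.}
Predicting the effect of more data goes back to \citet{gt}. Our use of the three-lines theorem on two tangent disks comes from work on population recovery and unseen species \citep{ms,psw,pw}. We apply it to the noise stability of an arbitrary function, using the splitting of an observation known as data thinning \citep{neufeld}. An exponent $1/3$ arises from a similar balance in noisy population recovery \citep{psw} and in trace reconstruction \citep{dos,np}. Our lower bounds use Chebyshev moment matching, as in \citet{wy}, and the XOR construction of \citet{sv}.

\section{Problem Setup}

\paragraph{Notation.}
The letters $C,c$ denote positive absolute constants, unless a dependence is stated. We set $\sgn(0)=1$, $1/0=\infty$ and $t_+=\max\{t,0\}$. All spaces are standard Borel, and the optimizers in our algorithm are taken to exist and be measurable.

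Fix $D\ge1$ and $\tau\in[0,1]$. A model $\phi$ consists of an arbitrary law for a latent variable $z$ and a decoder $F_\phi$. It generates an input $x$ and side information $s$ in one of two ways.

\begin{definition}[Gaussian Model]\label{def:g}
The decoder takes values in $\R^d$, and
\[
x=F_\phi(z)+\xi,\qquad s=\sqrt\tau F_\phi(z)+\xi',
\]
where $\xi,\xi'\sim\cN(0,I_d)$ and $z$ are independent. The range of $F_\phi$ lies within distance $\sqrt D$ of a union of at most $e^D$ affine subspaces, each of dimension at most $D$.
\end{definition}

The subspaces may depend on $\phi$. Every decoder meets the last requirement with $D=d$.

\begin{definition}[Poisson Model]\label{def:p}
The value $F_\phi(z)$ is a measure of total mass at most $D$ on a space of tokens. Given $z$, the observations $x$ and $s$ are independent Poisson processes with intensities $F_\phi(z)$ and $\tau F_\phi(z)$.
\end{definition}

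A class $\Phi$ consists of models of one type, with the same $D$, $\tau$ and observation space, whose observations have densities $p_\phi$ with respect to a common $\sigma$-finite measure. A \emph{task} is any measurable function $\psi$ of $z$ with values in $[-1,1]$. It defines a label $y\in\{\pm1\}$ by $\E[y\mid z,x,s]=\psi(z)$. The excess risk of a classifier $h$ is
\[
\Err_{\phi,\psi}(h):=\P_{\phi,\psi}(h(x)\ne y)-\inf_{h'}\P_{\phi,\psi}(h'(x)\ne y).
\]
We observe $m$ i.i.d.\ pairs $(x_i,s_i)$ from an unknown $\phi^*\in\Phi$. Independently, we observe $n$ i.i.d.\ pairs $(x_j,y_j)$ from $\phi^*$ and an unknown task $\psi^*$.

\paragraph{Learning algorithm.}
Write $T_\phi g(z):=\E_\phi[g(x)\mid z]$. Its adjoint is $T_\phi^*\psi(x)=\E_\phi[\psi(z)\mid x]$. Define
\[
Q_\phi(g):=\E_\phi\big[(T_\phi g)^2\big]=\E_\phi[g(x)g(x')],
\]
where $x,x'$ are conditionally independent inputs with the same $z$. For a finite-dimensional space $V$ of integrable functions of $x$, let
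\[
W_\phi(V):=\sup\Big\{Q_\phi(g)\ \Big|\ |g|\le1,\ \int g(x)v(x)\,dx=0\text{ for all }v\in V\Big\}.
\]
This measures how much signal about $z$ is left outside $V$. Algorithm~\ref{alg} chooses a feature space from the fitted model, without labels, and trains a linear classifier on it.

\begin{algorithm}[h]
\caption{MLE and Linear Probe}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat\phi\leftarrow\argmax_{\phi\in\Phi}\sum_{i=1}^m\log p_\phi(x_i,s_i)$.
\STATE Choose $\hat V$ minimizing $\sqrt{W_{\hat\phi}(V)}+\sqrt{\dim(V)/n}$ to within $1/\sqrt n$.
\STATE $\hat v\leftarrow\argmin_{v\in\hat V}\sum_{j=1}^n\mathbf 1\{\sgn v(x_j)\ne y_j\}$.
\STATE {\bf Output:} $\hat h=\sgn\hat v$.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity measures.}
Let $\CP$ be the bracketing entropy of $\Phi$ at scale $1/m$. It is the logarithm of the least number of functions such that each $p_\phi(x,s)$ lies below one of them and within $L^1$ distance $1/m$ of it. In particular $\CP\le\log|\Phi|$.

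\begin{definition}[Width and Oracle Risk]
The width and the oracle risk of a model $\phi$ are
\[
w_k(\phi):=\inf_{\dim V\le k}W_\phi(V),\qquad
\cR_n(\phi):=\inf_{\hat h}\sup_\psi\E\,\Err_{\phi,\psi}(\hat h).
\]
The second infimum is over all learning rules that know $\phi$ and receive $n$ labeled pairs.
\end{definition}

If $z$ takes $K$ values, then $w_K=0$, by taking the span of the densities $p_\phi(x\mid z)$. If $T_\phi^*T_\phi$ is compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_i$, then $w_k\le\lambda_{k+1}$, by taking the span of $p_\phi e_1,\dots,p_\phi e_k$.

\section{Main Results}\label{sec:main}

We first identify the part of a latent variable model that unlabeled data always determine. We then derive guarantees for Algorithm~\ref{alg}. Section~\ref{sec:lower} gives the converses. Throughout, for $\ell\ge0$,
\[
\vartheta(\ell):=\min\big\{1,\ \tau+\sqrt{\ell/D}\big\}.
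\]

\paragraph{Guarantees for unsupervised pretraining.}
Define the \emph{pair distance}
\[
\Delta(\phi,\phi'):=\sup_{|g|\le1}\big|Q_\phi(g)-Q_{\phi'}(g)\big|.
\]
It requires no correspondence between the two latent spaces. The following theorem takes the place of the informative condition.

\begin{theorem}\label{thm:stab}
Let $\phi,\phi'$ be two Gaussian models, or two Poisson models, with parameters $D,\tau$. If $\TV(\P_\phi(x,s),\P_{\phi'}(x,s))\le e^{-\ell}$, then
\[
\Delta(\phi,\phi')\le2e^{-\tau\ell}\qquad\text{and}\qquad\Delta(\phi,\phi')\le2e^{-c\,\ell\,\vartheta(\ell)}.
\]
\end{theorem}

To see where the bound comes from, let the noise in $x$ and $x'$ have correlation $\rho$. Then $\E[g(x)g(x')]$ is a bounded analytic function of $\rho$, and $Q_\phi(g)$ is its value at $0$. Side information of size $t$ reveals this function on a disk of radius about $t$ next to $\rho=1$. Continuing it to $0$ costs $e^{O(1/t)}$ samples. Moreover, side information of size $t$ can be manufactured from none at a cost of $e^{O(Dt^2)}$. The two costs balance at $t=D^{-1/3}$.

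\paragraph{Guarantees for downstream task learning.}
Models that are close in pair distance have the same good feature spaces. This gives our risk bound.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any Gaussian or Poisson class, let $\delta\in(0,1)$, and suppose that
\[
\ell:=\log\frac m{\CP+\log(2/\delta)}\ge0 .
\]
For every $\phi^*\in\Phi$ and every task $\psi^*$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Err_{\phi^*,\psi^*}(\hat h)\le C\min_{k\ge0}\Big\{\sqrt{w_k(\phi^*)}+\sqrt{\frac kn}\Big\}+C\sqrt{\frac{\log(2/\delta)}n}+Ce^{-c\,\ell\,\vartheta(\ell)} .
\]
\end{theorem}

The first term depends on the true model alone, and the class $\Phi$ enters only through the last. The proof uses $\hat\phi$ only through its total variation error, so another estimator with values in $\Phi$ may replace MLE. A large width makes learning hard even for the oracle, which yields the comparison stated in the introduction.

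\begin{corollary}\label{cor:oracle}
Let $\eta\in(0,1/2)$, and suppose in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:m}
m\ge\Big(\CP+\log\frac2\delta\Big)\,\eta^{-C}\exp\Big(C\min\Big\{D^{1/3}\log^{2/3}\frac1\eta,\ \frac1\tau\log\frac1\eta\Big\}\Big).
\end{equation}
Then the last term of that theorem is at most $\eta$, and with probability at least $1-\delta$,
\[
\Err_{\phi^*,\psi^*}(\hat h)\le C\,\cR_n(\phi^*)^{1/3}+C\sqrt{\frac{\log(2/\delta)}n}+\eta .
\]
\end{corollary}

The oracle is not restricted to linear methods. We do not claim that the power $1/3$ of its risk is optimal. When the widths are known, Theorem~\ref{thm:main} can be applied directly, and for $K$ latent states it gives the rate $\sqrt{K/n}$.

\subsection{Lower bounds}\label{sec:lower}

The exponential factor in \eqref{eq:m} cannot be avoided by any method, including joint training on both samples.

\begin{theorem}\label{thm:lower}
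For every $\eta\in(0,1/4)$ there is $c_\eta>0$ with the following property. Suppose that $\Lambda:=\min\{D^{1/3},1/\tau\}$ and the integer $B$ are both at least $1/c_\eta$. Then there is a Poisson class $\Phi$ with parameters $D,\tau$ and $|\Phi|=B$ such that:
\begin{enumerate}
\item[(a)] $\cR_n(\phi)\le\eta$ for all $\phi\in\Phi$ and all $n\ge C/\eta^2$.
\item[(b)] Take any algorithm that knows $\Phi$ and receives $m\le e^{c_\eta\Lambda}\log B$ unlabeled samples and $n\le c_\eta\log B$ labeled samples. For some $\phi\in\Phi$ and some task with Bayes error at most $\eta$, its expected classification error is at least $\frac12-\eta$.
\end{enumerate}
\end{theorem}

On this class, Corollary~\ref{cor:oracle} gives error $O(\eta^{1/3})$ from $e^{O_\eta(\Lambda)}\log B$ unlabeled samples and a number of labels that depends only on $\eta$. Thus, for small fixed $\eta$, the label complexity falls from $\Omega(\log B)$ to a constant when $m/\log B$ passes $\exp(\Theta(\Lambda))$. Part (b) includes supervised learning, so this advantage is measured against a minimax lower bound. The construction is a worst case, and its token space has very high dimension.

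The next result shows that Theorem~\ref{thm:stab} also has the right dependence on the accuracy. It further shows that for Gaussian noise without side information, some dependence on $D$ is necessary in that theorem.

\begin{proposition}\label{prop:sharp}
In each case below there are models $\phi,\phi'$ with $\TV(\P_\phi(x,s),\P_{\phi'}(x,s))\le e^{-\ell}$ and the stated pair distance.
\begin{enumerate}
\item[(a)] Poisson models with $\Delta\ge e^{-C\ell\vartheta(\ell)}$, whenever $1/\ell\le\vartheta(\ell)\le c$.
\item[(b)] Gaussian models with $\Delta\ge e^{-C\tau\ell}$, whenever $1/\ell\le\tau\le c$ and $D$ is large enough in terms of $\ell,\tau$.
\item[(c)] Gaussian models with $\Delta\ge1/4$, whenever $\tau=0$, $D\ge C$ and $\ell\le c\sqrt{\log D}$.
\end{enumerate}
\end{proposition}

\section{Pretraining via Deep Generative Models and Gaussian Mixtures}\label{sec:gauss}

\paragraph{Model setup.}
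We take $\tau=0$ and consider two classes. In the first, $z$ has a fixed law on the unit ball of $\R^r$. The decoder is a ReLU network with $L\ge1$ hidden layers, each of width at most $U\ge2$, and with $P$ parameters of bounded magnitude. It need not be injective or well conditioned. In the second, $z$ is uniform on $[K]$ and $F_\phi(z)=u_z$. The centers lie in a fixed ball and are otherwise arbitrary.

\paragraph{Theoretical results.}

\begin{corollary}\label{cor:ex}
For the network class, Corollary~\ref{cor:oracle} holds with $\CP=\tilde O(PL)$ and $D=\min\{d,\,rL\log(U+1)\}$. For the mixture class, the excess risk is at most $C\sqrt{(K+\log(2/\delta))/n}+\eta$ with probability at least $1-\delta$, once
\[
m\ge\tilde O(dK)\cdot\eta^{-C}\exp\big(C(\log K)^{1/3}\log^{2/3}(1/\eta)\big).
\]
Here $\tilde O$ hides logarithms of $m$, $1/\delta$, the dimensions and the bound on the parameters.
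\end{corollary}

At fixed accuracy the mixture bound is $m=\tilde O(dK^{1+o(1)})$. The corresponding theorem of \citet{ge} has a better dependence on $\eta$, but requires separation $100\sqrt{d\log K}$ and $m=\tilde\Omega(dK^3)$.

\section{Pretraining via Topic Models and Incomplete Records}

\paragraph{Model setup.}
In a topic model, a document has a Poisson number of words with mean $D$, drawn independently from a distribution determined by $z$. This is the sampling scheme of latent Dirichlet allocation \citep{lda}, and it is an instance of Definition~\ref{def:p}. We allow any prior and any map from $z$ to word distributions.

For incomplete records, let $z=(z_1,\dots,z_d)$ have any law, and let $x$ reveal each entry independently with probability $\pi\le1/2$. Put $F(z)=-\log(1-\pi)\sum_i\delta_{(i,z_i)}$. The support of the resulting Poisson process is the incomplete record. Given the support, the multiplicities are independent of $z$ and can be simulated. The two observations are therefore equivalent, and one may take $D=\max\{1,2\pi d\}$.

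\paragraph{Theoretical results.}
Corollary~\ref{cor:oracle} applies to both settings as it stands. At fixed accuracy, $\CP e^{O(D^{1/3})}$ unlabeled samples suffice. If the pretraining documents are longer than the downstream ones by a fixed factor $1+\tau$, then $\CP\eta^{-O(1/\tau)}$ suffice at every length. No anchor words or rank conditions are needed. Theorem~\ref{thm:lower} is proved with topic models, so at fixed accuracy both exponents have the optimal order for that family.

\section{Conclusions}

For Gaussian noise and Poisson sampling, likelihood pretraining yields useful features whether or not it identifies the latent variable. At fixed accuracy, the cost is a factor $\exp(O(\min\{D^{1/3},1/\tau\}))$ in unlabeled data, and for Poisson models this cost is optimal up to the constant in the exponent. We leave open the true dependence on $D$ for Gaussian noise, the best power of the oracle risk in Corollary~\ref{cor:oracle}, and efficient implementation.

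\appendix
\section{Proofs for Section~\ref{sec:main}}

Section~\ref{app:stab} proves Theorem~\ref{thm:stab} by two analytic continuations. Section~\ref{app:main} derives Theorem~\ref{thm:main} by duality. Section~\ref{app:oracle} bounds the width by the oracle risk, which gives Corollary~\ref{cor:oracle}.

\subsection{Proofs for Theorem~\ref{thm:stab}}\label{app:stab}

For $t>0$, the \emph{observation at level $t$} is $F_\phi(z)+\xi/\sqrt t$, or a Poisson process with intensity $tF_\phi(z)$. Let $\P^t_\phi$ be its law. A lower level is obtained from a higher one by adding noise or by thinning, which does not require knowing the model. By sufficiency, $(x,s)$ is equivalent to the observation at level $1+\tau$. Hence
\[
\epsilon_t:=\TV(\P_\phi^t,\P_{\phi'}^t)
\]
is nondecreasing in $t$, and the hypothesis of the theorem reads $\epsilon_{1+\tau}\le e^{-\ell}$.

\begin{lemma}\label{lem:extrap}
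For $0<t\le1$ we have $\Delta(\phi,\phi')\le2\,\epsilon_{1+t}^{\,t}$.
\end{lemma}

\begin{proof}
Fix $|g|\le1$. For $\rho\in[0,1]$, define a $\rho$-correlated pair of inputs $(x,x')$ given $z$ as follows. In the Gaussian case, the two noise vectors are jointly Gaussian with cross-covariance $\rho I$. In the Poisson case, $x$ and $x'$ share a process of intensity $\rho F_\phi(z)$, and each has an independent remainder of intensity $(1-\rho)F_\phi(z)$. The chaos expansion and Mehler's formula \citep{od,lp} give
\[
\E[g(x)g(x')\mid z]=\sum_{j\ge0}\beta_j(z)\rho^j,\qquad\beta_j\ge0,\quad\sum_j\beta_j\le1,\quad\beta_0=(T_\phi g)^2.
\]
Therefore $H(\rho):=\sum_j(\E_\phi\beta_j-\E_{\phi'}\beta_j)\rho^j$ is analytic in the unit disk, continuous on its closure and bounded by $2$. Moreover $H(0)=Q_\phi(g)-Q_{\phi'}(g)$.

Let $\alpha=1/(1+t)$ and let $\bar x$ be the observation at level $1+t$. For $\zeta\in[0,1]$ we degrade $\bar x$ twice. In the Gaussian case we add two $\cN(0,(1-\alpha)I)$ vectors with correlation $\zeta$. In the Poisson case each point has a coin that keeps it with probability $\alpha$. The second copy reuses that coin with probability $\zeta$ and tosses a fresh one otherwise. In both cases the result is a $\rho$-correlated pair with $\rho=\alpha+(1-\alpha)\zeta$.

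Now condition on $\bar x$, and expand $g$ in the Hermite basis of the added noise or the Fourier basis of the coins. This gives
\[
\E[g(x)g(x')\mid\bar x]=\Gamma(\bar x,\zeta):=\sum_{j\ge0}\tilde\beta_j(\bar x)\zeta^j,\qquad\tilde\beta_j\ge0,\quad\sum_j\tilde\beta_j\le1,
\]
where $\Gamma$ does not depend on the model. The identity
\[
H(\alpha+(1-\alpha)\zeta)=\int\Gamma(\bar x,\zeta)\,d(\P_\phi^{1+t}-\P_{\phi'}^{1+t})
\]
holds on $[0,1]$, and hence for all complex $|\zeta|\le1$. It follows that $|H|\le2\epsilon_{1+t}$ on the disk $|\rho-\alpha|\le1-\alpha$.

The map $u=(1+\rho)/(1-\rho)$ sends the unit disk to $\operatorname{Re}u\ge0$, the smaller disk to $\operatorname{Re}u\ge1/t$, and $0$ to $1$. The three-lines theorem on the strip $0\le\operatorname{Re}u\le1/t$ gives $|H(0)|\le2^{1-t}(2\epsilon_{1+t})^t$.
\end{proof}

\begin{lemma}\label{lem:free}
For $0<t\le1/8$ we have $\epsilon_{1+t}\le e^{192Dt^2}\epsilon_1^{1/5}$.
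\end{lemma}

\begin{proof}
We construct complex measures $M_\phi(\zeta)$ and $M_{\phi'}(\zeta)$ for $|\zeta-1|\le1/4$. Their integrals against bounded functions will be continuous on this disk and analytic inside it. Both will have the following properties, with the same Markov kernels for the two models.
\begin{enumerate}
\item[(i)] The total variation norm of $M_\phi(\zeta)$ is at most $\exp(48D(\operatorname{Im}\zeta)^2)$.
\item[(ii)] For real $\zeta\le1$, $M_\phi(\zeta)$ is the image of $\P_\phi^1$ under a kernel.
\item[(iii)] $\P_\phi^{1+t}$ is the image of $M_\phi(1+t)$ under a kernel.
\end{enumerate}

\emph{Poisson case.} Write $F=F_\phi(z)$, and let $|F|$ be its mass. Set
\[
M_\phi(\zeta)=\E_\phi\sum_{N\ge0}e^{-\zeta|F|}\frac{\zeta^N}{N!}F^{\otimes N}.
\]
For real $\zeta$ this is $\P_\phi^\zeta$, which gives (ii) and (iii). Its norm is at most $e^{D(|\zeta|-\operatorname{Re}\zeta)}\le e^{D(\operatorname{Im}\zeta)^2}$.

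\emph{Gaussian case.} Write $u=F_\phi(z)$. Adding a fresh standard Gaussian vector to $x$, and subtracting it from $x$, gives $x_1,x_2$ that are independent $\cN(u,2I)$ given $z$. Let $\mathcal U$ be the union of the at most $2e^D$ affine subspaces belonging to the two models. Let $\hat u=\hat u(x_1)$ be a point of $\mathcal U$ nearest to $x_1$.

Fix $z$, write $x_1=u+\sqrt2\xi_1$, and choose $u_0\in\mathcal U$ with $\|u-u_0\|\le\sqrt D$. From $\|x_1-\hat u\|\le\|x_1-u_0\|$ we get
\[
\|\hat u-u_0\|^2\le2\langle x_1-u_0,\hat u-u_0\rangle .
\]
The vector $\hat u-u_0$ lies in one of at most $2e^D$ fixed linear subspaces $E$ of dimension at most $D+1$. With $\Pi_E$ the orthogonal projection, we obtain $\|\hat u-u\|\le3\sqrt D+2\sqrt2\max_E\|\Pi_E\xi_1\|$. Therefore
\begin{equation}\label{eq:denoise}
\E\,e^{\|\hat u-u\|^2/64}\le e^{18D/64}\sum_E\E\,e^{\|\Pi_E\xi_1\|^2/4}\le e^{18D/64}\cdot2e^D\cdot2^{(D+1)/2}\le e^{3D}.
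\end{equation}

Let $\varphi$ be the $\cN(0,2I)$ density, extended to an entire function. Define $M_\phi(\zeta)$ by the density
\[
(x_1,w)\mapsto\E_\phi\big[\varphi(x_1-u)\,\varphi\big(w-\zeta(u-\hat u(x_1))\big)\big].
\]
The modulus of the second factor has integral $\exp((\operatorname{Im}\zeta)^2\|u-\hat u\|^2/4)$ in $w$. Since $(\operatorname{Im}\zeta)^2/4\le1/64$, Jensen's inequality and \eqref{eq:denoise} give (i). Dominated convergence gives continuity and analyticity.

For (ii), take $w=\zeta(x_2-\hat u)$ plus independent $\cN(0,2(1-\zeta^2)I)$ noise. For (iii), let $\zeta=1+t$. Given $z$, the vector $\hat u+w/\zeta$ is $\cN(u,2\zeta^{-2}I)$ and is independent of $x_1$. A weighted average of the two is an observation at level $(1+\zeta^2)/2\ge1+t$.

\emph{Continuation.} Fix $|h|\le1$ and put $H(\zeta)=\frac12\int h\,d(M_\phi(\zeta)-M_{\phi'}(\zeta))$. By (i), $|H|\le e^{192Dt^2}$ on the disk $|\zeta-1|\le2t$. By (ii), $|H|\le\epsilon_1$ on the radius $[1-2t,1]$. In the unit disk slit along $[-1,0]$, the harmonic measure of the slit seen from $r\in(0,1)$ is $\frac2\pi\arcsin\frac{1-r}{1+r}$. At $r=1/2$ this exceeds $1/5$. The two-constants theorem \citep{ransford} now gives $|H(1+t)|\le e^{192Dt^2}\epsilon_1^{1/5}$. Take the supremum over $h$ and apply (iii).
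\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We may assume $\ell>0$. The first bound is trivial for $\tau=0$, and otherwise it is Lemma~\ref{lem:extrap} with $t=\tau$. Next let $t=\min\{1/8,\sqrt{\ell/(1920D)}\}$. Since $\epsilon_1\le e^{-\ell}$, Lemma~\ref{lem:free} gives $\epsilon_{1+t}\le e^{-\ell/10}$. Lemma~\ref{lem:extrap} then gives $\Delta\le2e^{-t\ell/10}$. The second bound follows from $\max\{\tau,t/10\}\ge c\,\vartheta(\ell)$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:dual}
For every $\phi$, $\psi$ and $V$ there is $v\in V$ with $\Err_{\phi,\psi}(\sgn v)\le\sqrt{W_\phi(V)}$.
\end{lemma}

\begin{proof}
Let $f=T_\phi^*\psi=\E[y\mid x]$ and $p=p_\phi(x)$. For every $v$,
\[
\Err_{\phi,\psi}(\sgn v)=\int|f|p\,\mathbf 1\{\sgn v\ne\sgn f\}\le\|fp-v\|_1 .
\]
By the Hahn--Banach theorem, $\min_{v\in V}\|fp-v\|_1$ is the supremum of $\int gfp$ over all $|g|\le1$ that annihilate $V$. For such $g$ we have $\int gfp=\E[\psi\,T_\phi g]\le\sqrt{Q_\phi(g)}\le\sqrt{W_\phi(V)}$.
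\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\ell\ge5$, since otherwise the bound is trivial for large $C$. The MLE guarantee in Section~3 of \citet{ge} states that, with probability at least $1-\delta/2$,
\[
\TV\big(\P_{\hat\phi}(x,s),\P_{\phi^*}(x,s)\big)\le3\sqrt{\frac{\CP+\log(2/\delta)}m}.
\]
The right side equals $3e^{-\ell/2}\le e^{-\ell/4}$. On this event Theorem~\ref{thm:stab} gives $\Delta:=\Delta(\hat\phi,\phi^*)\le2e^{-c\ell\vartheta(\ell)}$.

The constraint in the definition of $W_\phi(V)$ does not involve $\phi$. Hence $|W_{\hat\phi}(V)-W_{\phi^*}(V)|\le\Delta$ for every $V$. Using this twice, together with the choice of $\hat V$, we get
\begin{equation}\label{eq:V}
\sqrt{W_{\phi^*}(\hat V)}+\sqrt{\frac{\dim\hat V}n}\le\min_k\Big\{\sqrt{w_k(\phi^*)}+\sqrt{\frac kn}\Big\}+\frac1{\sqrt n}+2\sqrt\Delta .
\end{equation}
The class $\{\sgn v\mid v\in\hat V\}$ is independent of the labeled sample and has VC dimension at most $\dim\hat V$. By the VC bound for ERM \citep{bbl}, with probability at least $1-\delta/2$ the risk of $\hat h$ exceeds the best risk in this class by at most $C\sqrt{(\dim\hat V+\log(2/\delta))/n}$. Lemma~\ref{lem:dual} and \eqref{eq:V} complete the proof.
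\end{proof}

\subsection{Proofs for Corollary~\ref{cor:oracle}}\label{app:oracle}

\begin{lemma}\label{lem:width}
For every model $\phi$ and $1\le k\le n$ we have $w_k(\phi)\le20\sqrt{n/k}\;\cR_n(\phi)$.
\end{lemma}

\begin{proof}
Write $T=T_\phi$ and fix $0<w<w_k(\phi)$. We choose $g_1,\dots,g_k$ bounded by $1$ such that the functions $Tg_i$ are orthogonal and $\E(Tg_i)^2=w$. To obtain $g_i$, apply the definition of $w_k$ to the span of $p_\phi T^*Tg_j$, $j<i$, and scale the resulting function down. The vector $G=k^{-1/2}(Tg_1,\dots,Tg_k)$ satisfies $\|G\|\le1$ and $\E GG^\top=(w/k)I$.

Let $t=\frac14\sqrt{k/n}$, draw $\theta\sim\cN(0,I_k)$, and consider the task $\psi_\theta=\sin(t\langle\theta,G\rangle)$. Put $f_\theta=T^*\psi_\theta$. A classifier $h$ has excess risk $\frac12\E_x[|f_\theta|-hf_\theta]$.

For the first term, note that $\E\|T^*G\|\ge\E\langle k^{-1/2}(g_i)_i,T^*G\rangle=w$ and $\E\|G\|^3\le w$. Since $|\sin u-u|\le|u|^3/6$,
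\[
\E_\theta\E_x|f_\theta|\ge\sqrt{2/\pi}\,\Big(t\,\E\|T^*G\|-\frac{t^3}3\E\|G\|^3\Big)\ge0.78\,tw .
\]

For the second term, fix $h$. The function $\theta\mapsto\E_x[hf_\theta]=\E_z[\psi_\theta\,Th]$ is odd and $t\sqrt{w/k}$-Lipschitz. It is therefore centered and sub-Gaussian with that parameter. Comparing each label with a fair coin shows that the labeled sample has mutual information at most $n\E f_\theta^2\le nt^2w$ with $\theta$. For a centered $\sigma$-sub-Gaussian function, choosing $h$ with mutual information $I$ raises the mean to at most $\sigma\sqrt{2I}$ \citep{xr}. Hence every learning rule satisfies
\[
\E\,\E_x[\hat hf_\theta]\le t\sqrt{w/k}\cdot\sqrt{2nt^2w}\le0.36\,tw .
\]
Thus $\cR_n(\phi)\ge0.21\,tw\ge w\sqrt{k/n}/20$. Let $w$ increase to $w_k(\phi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Condition \eqref{eq:m} makes $\ell\vartheta(\ell)$ at least a large multiple of $\log(1/\eta)$. This bounds the last term of Theorem~\ref{thm:main} by $\eta$. Let $R=\cR_n(\phi^*)\le1$ and $k=\max\{1,\lceil nR^{2/3}\rceil\}$. Then $\sqrt{k/n}\le R^{1/3}+n^{-1/2}$, and Lemma~\ref{lem:width} gives $w_k(\phi^*)\le20R^{2/3}$.
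\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Section~\ref{app:block} constructs two priors on a block of coordinates. Under the \emph{clean} prior, the product of the signs survives the noise. Under the \emph{jammed} prior it is destroyed, although the noisy block has almost the same law. Section~\ref{app:lower} hides one clean block among many jammed ones and masks the individual signs, so that only one product of signs can be learned. Section~\ref{app:sharp} proves Proposition~\ref{prop:sharp}.

We use the maximal correlation $\varrho(X,Y)$, the least $\varrho\ge0$ with $\Var\E[f(X)\mid Y]\le\varrho^2\Var f(X)$ for all $f$. It is symmetric in $X$ and $Y$. For independent pairs $(X_i,Y_i)$ it tensorizes: $\varrho((X_i)_i,(Y_i)_i)=\max_i\varrho(X_i,Y_i)$ \citep{wit}.

\subsection{Clean and jammed blocks}\label{app:block}

Fix $A\ge20$. Throughout, $a$ is larger than a threshold that depends only on $A$. Set
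\[
d=\lceil e^{a^2/2}\rceil,\qquad\cE(t)=\exp\Big(-\frac a{4A^2}+a^2(t-1)_+\Big).
\]

\begin{lemma}\label{lem:block}
There are symmetric, finitely supported laws $\pi_0$ (clean) and $\pi_1$ (jammed) on $\R$ with the following properties. Let $u\sim\pi_i$ and $X\sim\cN(u,1/t)$, and let $p_{i,t}$ be the density of $X$.
\begin{enumerate}
\item[(i)] $d\cdot\KL(p_{0,t}\,\|\,p_{1,t})\le\cE(t)$ for all $t>0$.
\item[(ii)] $\pi_1(\{0\})=A/d$ and $\pi_0(\{0\})=0$.
\item[(iii)] Under $\pi_0$ and for $t\ge1$, $d\cdot\P(\sgn X\ne\sgn u)\le2/A$.
\item[(iv)] Under either law and for $1\le t\le1+a^{-5/4}$, $\varrho(|u|,|X|)^2\le1/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the largest even integer not exceeding $a/(4A^2)$. The $r$ Chebyshev nodes of $I=[-a/4,a/4]$ are $\pm u_j$, where
\[
u_j=\frac a4\,\theta_j,\qquad\theta_j=\sin\frac{(2j-1)\pi}{2r}\ge\frac{2j-1}r,\qquad1\le j\le r/2 .
\]
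In particular $u_j\ge A^2(2j-1)$. Lagrange interpolation at these nodes expresses the value at $0$ with a weight $q_j$ on each of $\pm u_j$, where $|q_j|=(1-\theta_j^2)^{1/2}/(r\theta_j)\le1/(2j-1)$. The symmetric signed measure
\[
\nu=A\Big(\delta_0-\sum_jq_j(\delta_{u_j}+\delta_{-u_j})\Big)
\]
therefore annihilates all polynomials of degree less than $r$. Write $\nu=\nu_+-\nu_-$. We have
\begin{equation}\label{eq:nu}
|\nu|(\R)\le A(1+r)\le a,\qquad\int\frac{\nu_-(du)}{|u|}\le\frac2A\sum_{j\ge1}\frac1{(2j-1)^2}=\frac{\pi^2}{4A}.
\end{equation}
On $I$, define $\pi_1=d^{-1}e^{u^2/2}\nu_+$ and $\pi_0=d^{-1}e^{u^2/2}\nu_-$. Each has mass at most $ae^{a^2/32}/d\le1/2$ there. In each case, split the remaining mass equally between $a$ and $-a$. Property (ii) is immediate.

For (iii), a sign changes with probability at most $e^{-u^2/2}/(\sqrt{2\pi}|u|)$. After multiplication by $d$, the atoms in $I$ contribute at most $1/A$, by \eqref{eq:nu}. The atoms $\pm a$ contribute at most $1/a\le1/A$.

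For (i), data processing allows us to assume $t\ge1$. Let $\varphi$ be the $\cN(0,1/t)$ density, and let $\mu(x)=\varphi(x)e^{-ta^2/2}\cosh(tax)$ be the density produced by the atoms $\pm a$. Then
\begin{equation}\label{eq:floor}
d\,p_{i,t}(x)\ge\frac d2\,\mu(x)\ge\frac14\,\varphi(x)\,e^{ta|x|-(t-1)a^2/2}.
\end{equation}
Moreover,
\[
d\,(p_{1,t}-p_{0,t})(x)=\varphi(x)\int e^{txu-(t-1)u^2/2}\,\nu(du)-\omega\,\mu(x),
\]
where $\omega=\int e^{u^2/2}\nu(du)$ satisfies $|\omega|\le ae^{a^2/32}$. The integrand is entire in $u$. On the circle $|u|=a/2$ its modulus is at most $S=e^{ta|x|/2+(t-1)a^2/8}$. By Cauchy's estimates, on $I$ it differs from its Taylor polynomial of degree $r-1$ by at most $2^{1-r}S$. So the integral is at most $2^{1-r}aS$ in absolute value. Together with \eqref{eq:floor}, this gives
\[
d\cdot\chi^2(p_{0,t}\,\|\,p_{1,t})\le32a^24^{-r}e^{3(t-1)a^2/4}+4a^2e^{-7a^2/16}\le\cE(t).
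\]
The last step uses $r\ge a/(4A^2)-2$ and $\log4>1$. Now (i) follows from $\KL\le\chi^2$.

For (iv), \eqref{eq:floor} gives $\P(u\in I\mid X)\le4a\exp((t-1)a^2/2-3a|X|/4)$. When $|X|\ge a^{-1/4}$, this is at most $4a\exp(-a^{3/4}/4)$. Given any $u$, the event $|X|<a^{-1/4}$ has probability at most $2a^{-1/4}$. Hence $\E[\P(u\in I\mid X)\mid u]\le1/(2A)$ for every $u$.

Let $f$ be a function of $|u|$, shifted so that $f(a)=0$. It is supported on $I$, which has probability at most $1/2$, so $\E f^2\le2\Var f$. By the Cauchy--Schwarz inequality,
\[
\E\big[\E[f\mid X]^2\big]\le\E\big[f^2\,\P(u\in I\mid X)\big]\le\frac{\E f^2}{2A}\le\frac{\Var f}A .\qedhere
\]
\end{proof}

In the Poisson constructions the level $t$ is proportional to the length of a document. The next lemma averages over that length, and it is where $D^{1/3}$ appears.

\begin{lemma}\label{lem:length}
Let $c_A=1/(100A^2)$ and $J\ge1$, and suppose that $a\le c_A\min\{(D/J)^{1/3},1/\tau\}$. Let $D_0=D-\sqrt{AD}$, and let $N$ be Poisson with mean $(1+\tau)D$. Then $\E[\cE(N/D_0)^J]\le e^{-Ja/(8A^2)}$.
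\end{lemma}

\begin{proof}
The hypothesis gives $D_0\ge D/2$ and $\lambda:=Ja^2/D_0\le1$. Since $e^\lambda-1\le\lambda+\lambda^2$,
\begin{align*}
\log\E\,e^{\lambda(N-D_0)}&\le\lambda(\tau D+\sqrt{AD})+2D\lambda^2\\
&\le Ja\Big(2a\tau+2a\sqrt{A/D}+\frac{8Ja^3}D\Big)\le4c_AJa .
\end{align*}
Thus $\E[\cE(N/D_0)^J]\le e^{-Ja/(4A^2)}(1+e^{Ja/(25A^2)})$, which implies the claim for large $a$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:lower}}\label{app:lower}

Take $A$ to be a large multiple of $\eta^{-2}$. Set $a=c_A\Lambda$, $D_0=D-\sqrt{AD}$ and $M=\lceil2AD\rceil$. By choosing $c_\eta$ small, we may assume that $a$ and $B$ are large in terms of $A$.

\paragraph{The class.}
Let $\G$ be the group of arrays in $\{\pm1\}^{B\times d}$ whose entries have product $1$ in every row. Multiplication is entrywise, and we call the rows blocks. The latent variable has two independent parts.
\begin{itemize}
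\item The first is an array $u\in\R^{B\times d}$ with independent entries. Under $\phi_b$, block $b$ has entries from $\pi_0$ and all other blocks have entries from $\pi_1$. We record $u$ as the pair $(\sigma,|u|)$, where $\sigma$ is an array of uniform signs independent of $|u|$. Thus zero entries also carry a sign.
\item The second is an array of keys $\mathsf k_{vw}=\mathsf k_{wv}$, independent and uniform in $\G$ for $1\le v<w\le M$.
\end{itemize}
To draw a token, take $v\in[M]$ and $\gamma\in\G$ uniformly and $X\sim\cN(u,D_0I)$, all independently, and output
\[
\big(v,\ \gamma X,\ (\gamma\mathsf k_{vw})_{w\ne v}\big).
\]
The decoder is $D$ times this law. Put $\Phi=\{\phi_1,\dots,\phi_B\}$. We also use a reference model $\phi_0$, in which every block is jammed.

For a document with $N\ge1$ tokens, let $\bar X$ be the mean of the hidden arrays $X_1,\dots,X_N$. It is an observation of $u$ at level $t=N/D_0$. Define
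\[
\chi_b=\prod_i\sigma_{bi},\qquad\hat\chi_b=\prod_i\sgn\bar X_{bi},\qquad O=\big(|\bar X|,\hat\chi_1,\dots,\hat\chi_B\big),
\]
with $\hat\chi_b=0$ if $N=0$. Almost surely, $O$ specifies the orbit of $\bar X$ under $\G$.

\begin{lemma}\label{lem:mask}
\emph{(i)} $O$ is a function of the document. \emph{(ii)} Given $(N,O)$, the document is independent of $u$, and its law does not depend on the model. \emph{(iii)} For every $|g|\le1$, $\E\big(\E[g(x)\mid z]-\E[g(x)\mid u]\big)^2\le1/A$.
\end{lemma}

\begin{proof}
(i) Any two tokens reveal $\gamma\gamma'$. If $v\ne v'$, multiply $\gamma\mathsf k_{vv'}$ by $\gamma'\mathsf k_{v'v}$. If $v=v'$, use any common key. Hence $\gamma_1\bar X$, and with it $O$, can be computed.

(ii) Given $N$, the residuals $X_i-\bar X$, the indices $v_i$, the masks $\gamma_i$ and the keys are independent of $(u,\bar X)$, and their law does not depend on the model. Multiplying all residuals, masks and keys by one element of $\G$ preserves their joint law. If $\bar X$ is multiplied by the same element, the document is unchanged. So the law of the document given $(N,u,\bar X)$ depends only on $N$ and the orbit of $\bar X$.

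(iii) This is an instance of the variance drop lemma \citep{mb}. Fix $u$ and $N$. For $\mathbf v\in[M]^N$, view $g_{\mathbf v}=\E[g(x)\mid z,N,\mathbf v]$ as a function of the keys, and expand it in the characters $\varsigma$ of the group of key arrays. The function depends only on keys with an endpoint in $\mathbf v$. A nontrivial character involves some key, so its coefficient $\hat g_{\mathbf v}(\varsigma)$ is nonzero with probability at most $2N/M$ over $\mathbf v$. By Cauchy--Schwarz and Parseval,
\[
\Var_{\mathsf k}\E_{\mathbf v}g_{\mathbf v}=\sum_{\varsigma\ne1}\big(\E_{\mathbf v}\hat g_{\mathbf v}(\varsigma)\big)^2\le\frac{2N}M\,\E_{\mathbf v}\sum_\varsigma\hat g_{\mathbf v}(\varsigma)^2\le\frac{2N}M .
\]
Averaging over $N$ with Jensen's inequality gives the bound $2D/M\le1/A$.
\end{proof}

Call the length $N$ of an input \emph{typical} if $|N-D|\le\sqrt{AD}$. By Chebyshev's inequality this fails with probability at most $1/A$. Since $D\ge a^3$, a typical length gives $1\le t\le1+3\sqrt{A/D}\le1+a^{-5/4}$. Lemma~\ref{lem:block}(iii) yields
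\begin{equation}\label{eq:decode}
\P_{\phi_b}(\hat\chi_b\ne\chi_b)\le3/A .
\end{equation}
We next show that $\chi_b$ is essentially the only feature of $z$ that can be predicted from $x$.

\begin{lemma}\label{lem:onebit}
Under $\phi_b$, for every $|g|\le1$ there is $\bar g:\{\pm1\}\to[-1,1]$ such that
\[
\E\big|T_{\phi_b}g-\bar g(\chi_b)\big|\le8/\sqrt A .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mask}(iii), replacing $T_{\phi_b}g$ with $\E[g(x)\mid u]$ costs $1/\sqrt A$ in $L^1$. By Lemma~\ref{lem:mask}(ii), the latter is an average over $N$ of functions $\E[g_N(O)\mid u,N]$ with $|g_N|\le1$. Discarding atypical lengths costs $1/A$.

Fix a typical $N$. Write $O=(\hat\chi_b,Y)$, where $Y$ consists of $|\bar X_b|$ and the pairs $Y_l=(|\bar X_l|,\hat\chi_l)$ for $l\ne b$. Replacing $\hat\chi_b$ with $\chi_b$ costs $4/A$, by Lemma~\ref{lem:block}(iii). The law of $Y$ given $u$ depends only on $u'=(|u_b|,(u_l)_{l\ne b})$, and $u'$ is independent of $\chi_b$. It now suffices to prove
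\[
\varrho(u',Y)\le2/\sqrt A .
\]
Indeed, this puts $\E[g_N(\chi_b,Y)\mid u]$ within $2/\sqrt A$ in $L^2$ of a function of $\chi_b$ bounded by $1$, and the four costs sum to at most $8/\sqrt A$.

By tensorization we may treat the blocks separately. Lemma~\ref{lem:block}(iv) gives $\varrho(|u_l|,|\bar X_l|)\le1/\sqrt A$ for every block, which settles block $b$.

For a jammed block $l$, write a centered function of $Y_l$ as $f_0(|\bar X_l|)+\hat\chi_lf_1(|\bar X_l|)$, where $\E f_0=0$. By sign symmetry the two terms are orthogonal, and so are their conditional expectations given $u_l$. The first conditional expectation has norm at most $\|f_0\|_2/\sqrt A$. The second vanishes whenever $u_l$ has a zero entry, because the sign of the corresponding entry of $\bar X_l$ is then an independent fair coin. By Lemma~\ref{lem:block}(ii), the event $Z$ that there is no zero entry has probability at most $e^{-A}$. The norm of the second conditional expectation is therefore at most
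\[
\Big\|\mathbf 1_Z\,\E\big[|f_1|\,\big|\,|u_l|\big]\Big\|_2\le e^{-A/2}\,\E|f_1|+\sqrt{\frac{\Var|f_1|}A}\le\frac2{\sqrt A}\|f_1\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix $b$ and a task $\psi$, and let $\bar\psi(\chi_b)=\E[\psi\mid\chi_b]$. By Lemma~\ref{lem:onebit}, every classifier $h$ satisfies
\[
\E[h(x)y]=\E[\psi\,T_{\phi_b}h]\le\E|\bar\psi(\chi_b)|+8/\sqrt A .
\]
By \eqref{eq:decode}, the classifier $\sgn\bar\psi(\hat\chi_b)$, defined arbitrarily when $\hat\chi_b=0$, has correlation at least $\E|\bar\psi(\chi_b)|-6/A$ with $y$. Its excess risk is thus at most $7/\sqrt A$. An oracle that knows $b$ can run ERM over the eight classifiers that depend only on $\hat\chi_b$. Hence $\cR_n(\phi_b)\le7/\sqrt A+C/\sqrt n\le\eta$.

(b) Draw $b^*$ uniformly from $[B]$, and use the model $\phi_{b^*}$ with the label $y=\chi_{b^*}$. By \eqref{eq:decode} the Bayes error is at most $3/A\le\eta$. The models $\phi_b$ and $\phi_0$ differ in one block. Lemmas~\ref{lem:mask}(ii), \ref{lem:block}(i) and~\ref{lem:length}, the last with $J=1$, give
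\[
\KL\big(\P_{\phi_b}(x,s)\,\|\,\P_{\phi_0}(x,s)\big)\le\epsilon:=e^{-a/(8A^2)} .
\]
Compare the data with samples from $\phi_0$ that carry fair coins as labels. This shows that their mutual information with $b^*$ satisfies
\[
I\le m\epsilon+n(\epsilon+\log2)\le(\log B)/A,
\]
provided that $c_\eta$ is small enough.

Let $h$ be the output of the algorithm. Under $\phi_0$ the functions $\hat\chi_1,\dots,\hat\chi_B$ are orthogonal and bounded by $1$. By Bessel's inequality, the list
\[
\mathcal L(h)=\{b\mid\E_{\phi_0}[h\hat\chi_b]>1/A\}
\]
has at most $A^2$ elements. Fano's inequality for lists gives
\[
\P\big(b^*\in\mathcal L(h)\big)\le\frac{I+\log2}{\log(B/A^2)}\le\frac2A .
\]
For $b\notin\mathcal L(h)$, \eqref{eq:decode} and Pinsker's inequality give $\E_{\phi_b}[h\chi_b]\le1/A+6/A+\sqrt{2\epsilon}\le8/A$. Averaged over $b^*$, the classification error is therefore at least $\frac12(1-10/A)\ge\frac12-\eta$. The same bound holds for some fixed $b$.
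\end{proof}

\subsection{Proofs for Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Take $A=20$, and let $u$ consist of $J$ blocks. Under $\phi$ the set of jammed blocks is uniform among sets of even size, and under $\phi'$ among sets of odd size. The difference of the two priors is
\begin{equation}\label{eq:xor}
2^{1-J}\big(\pi_0^{\otimes d}-\pi_1^{\otimes d}\big)^{\otimes J}.
\end{equation}
For an observation of $u$ at level $t$, the total variation distance is therefore the $J$-th power of that for one block. By Lemma~\ref{lem:block}(i) and Pinsker's inequality, it is at most $\cE(t)^{J/2}$.

Next consider two conditionally independent observations of one block, at levels $t,t'\ge1$. The product of all their signs has mean at least $1-8/A$ if the block is clean. It has mean at most $e^{-A}$ if the block is jammed. The difference is at least $1/2$. Let $g$ be the product of the signs in all $J$ blocks. By \eqref{eq:xor}, the two models differ in $\E[g(x)g(x')]$ by at least $2\cdot4^{-J}$.

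(a) Let the decoder be $D$ times $\cN(u,D_0I)$. Given the length $N$, the mean of the tokens is sufficient and has level $N/D_0$. Apply $g$ to this mean if $N\ge D_0$, and use the value $0$ otherwise. This gives $\Delta\ge2\cdot4^{-J}(1-1/A)^2\ge4^{-J}$.

Choose $a=c_1/\vartheta(\ell)$ and $J=\lceil16A^2\ell/a\rceil$, where $c_1$ is a small absolute constant. The assumption $\vartheta(\ell)\le c$ makes $a$ large. Since $\ell\vartheta(\ell)\ge1$, we have $J\le17A^2\ell/a$. It follows that $a\tau\le c_1$ and $Ja^3\le17A^2c_1^2D$, so Lemma~\ref{lem:length} applies. By Jensen's inequality, the total variation distance is at most $e^{-Ja/(16A^2)}\le e^{-\ell}$. Finally $4^{-J}\ge e^{-C\ell\vartheta(\ell)}$.

(b) Use the Gaussian model with $F(u)=u$, which is allowed once $D\ge Jd$. Take $a=c_A/\tau$ and $J=\lceil16A^2\ell/a\rceil$. Then $\cE(1+\tau)^{J/2}\le e^{-Ja/(16A^2)}\le e^{-\ell}$, and $\Delta\ge4^{-J}\ge e^{-C\tau\ell}$.

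(c) Use the same model with $J=1$ and $a=\sqrt{\log D}$, so that $d\le D$. The total variation distance is at most $\cE(1)^{1/2}=e^{-a/(8A^2)}$, and $\Delta\ge1/4$.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
We first bound $D$. Each hidden layer cuts every linear piece of the network by at most $U$ hyperplanes in $\R^r$, into at most $(U+1)^r$ parts \citep{bora}. The range of the decoder thus lies in at most $(U+1)^{rL}$ affine subspaces of dimension at most $r$. So $D=rL\log(U+1)$ is allowed, as is $D=d$. For mixtures the range consists of at most $K$ points, and $D=\max\{1,\log K\}$ is allowed.

We next bound $\CP$. Suppose that $\sup_z\|F(z)-F'(z)\|\le\epsilon:=1/(4dm)$. Then $\|x-F(z)\|^2\ge(1-\epsilon)\|x-F'(z)\|^2-\epsilon$, and hence
\[
p_F(x)\le e^{\epsilon/2}(2\pi)^{-d/2}\,\E\,e^{-(1-\epsilon)\|x-F'(z)\|^2/2}.
\]
The right side has integral $e^{\epsilon/2}(1-\epsilon)^{-d/2}\le1+4d\epsilon=1+1/m$. Thus $\CP$ is at most the logarithm of the $\epsilon$-covering number of the decoders in the supremum norm. Discretizing the parameters gives $\tilde O(PL)$ for networks and $\tilde O(dK)$ for mixtures.

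The claim for networks is now Corollary~\ref{cor:oracle}. The claim for mixtures follows from Theorem~\ref{thm:main} with $w_K(\phi^*)=0$ and from \eqref{eq:m}.
\end{proof}

\end{document}
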